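# $K$ versus $K-1$ Analog Gates: A Linear Separation for Neural Networks with Tame Activations

Claude

*Autonomous unpublished manuscript*

**Abstract**

For fixed $K$, the test $X_1^2+\dots+X_K^2\ge Y$ on $n$-bit integers $X_i$ is computed by $K$ hidden sigmoid gates with weights $2^{O(n)}$. We prove that a network with only $K-1$ analog gates needs $\Omega(n)$ threshold or ReLU gates for this test. Its depth and real weights are arbitrary, and its analog activations may come from any fixed finite set definable in an o-minimal structure. For the standard sigmoid the bound is $\Omega(n/K^5)$, uniformly in $K$.

A linear bound also holds for every fixed network with non-affine analytic activations and no unused gates, when each gate receives its own binary numerical input. For sums of squares and fixed $K$ the bound is optimal up to a factor $O(2^{\log^* n})$, since we show that $O(n2^{\log^* n})$ threshold gates suffice to multiply $n$-bit integers.

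## 1 Introduction

An analog neuron passes on a real number, whereas a threshold neuron passes on one bit. DasGupta and Schnitger (1996) showed that this matters for Boolean functions, at any depth: one hidden sigmoid gate can do the work of $\Omega(\log n)$ threshold gates. Their theorem measures the value of the first analog gate in a network. We measure the value of each further one, so we need networks containing both kinds of gates.

Let $\mathcal H(z)=1$ for $z\ge0$ and $\mathcal H(z)=0$ otherwise, and let $\sigma(z)=1/(1+e^{-z})$.

**Definition 1.1** *Let $\Gamma$ be a finite set of functions $\mathbb R\to\mathbb R$.*

**(a)** *A* mixed $\Gamma$-net *is an acyclic network with Boolean inputs. Each gate applies its activation to a real affine combination of inputs and earlier gates. The activation of a* discrete *gate is $\mathcal H$ (a threshold gate) or $\max(0,z)$ (a ReLU gate). The activation of an* analog *gate belongs to $\Gamma$. The output gate is a threshold gate.*

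**(b)** *An analog gate* feeds *a discrete gate $v$ if some path from it to $v$ meets no threshold gate before $v$. The* analog width *of the net is the largest number of analog gates feeding one discrete gate.*

**(c)** *$\Gamma$ is* tame *if all its members are definable in one o-minimal expansion of the real field.*

A $\gamma$-net is a mixed $\{\gamma\}$-net whose only discrete gate is the output. The analog width of a net is at most its number of analog gates, and it can be far smaller. For instance, any number of analog modules of size $k$ that communicate only through threshold gates form a net of width at most $k$, if each threshold gate reads one module.

Tameness covers the usual non-periodic activations. Examples are $\sigma$, tanh, arctan, softplus, SiLU, GELU, the exponential, and piecewise rational functions with finitely many pieces (Wilkie 1996; Speissegger 1999). We ask:

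- Once a net has many analog gates, can one of them be exchanged for a small number of discrete gates?

Earlier separations compare analog nets with nets that have no analog gates. Maass *et al.* (1991) gave one in depth two. DasGupta and Schnitger (1996) removed the restriction on depth and proposed binary squaring as a candidate for a superlogarithmic gap. Koiran (1996) and Li *et al.* (2026) obtained nearly quadratic gaps with about $\sqrt n$ sigmoid gates.

Linear or nearly linear lower bounds for threshold and ReLU nets follow from communication complexity (Roychowdhury *et al.* 1994; Vardi *et al.* 2021). The closest such work is that of Chattopadhyay *et al.* (2019). They show that testing whether an integer inner product of fixed dimension vanishes requires linearly many comparison queries, and they obtain an infinite hierarchy among these tests. Related discrepancy bounds appear in (Hatami *et al.* 2020; Ahmed *et al.* 2024). These methods are suited to the case in which the competing net has no analog gates.

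Lower bounds for sigmoid nets of arbitrary depth and weights rest on counting sign patterns (Koiran 1996; Karpinski and Macintyre 1997). Such a count does not answer our question, because a discrete gate brings as many free parameters as an analog gate.

We consider the language

$$SOS_{K,n}=\Big\{(X_1,\dots,X_K,Y):\ 0\le X_i<2^n,\ \ 0\le Y<2^{2n},\ \ \sum_{i=1}^K X_i^2\ge Y\Big\},$$

where all numbers are integers written in binary. For $K=1$ this is the binary squaring language of DasGupta and Schnitger.

**Theorem 1.1** *Let $K\ge1$.*

**(a)** *$SOS_{K,n}$ is computed by a $\sigma$-net with $K$ analog gates and weights $(K2^n)^{O(1)}$.*

**(b)** *Let $\Gamma$ be tame. Every mixed $\Gamma$-net of analog width at most $K-1$ computing $SOS_{K,n}$ has $\Omega(n)$ discrete gates, where the constant depends only on $K$ and $\Gamma$. For $\Gamma=\{\sigma\}$ the bound is $\Omega(n/K^5)$, with an absolute constant.*

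**(c)** *$SOS_{K,n}$ is computed by $O(Kn2^{\log^* n})$ threshold gates.*

Thus, for fixed $K$, having all but one of the analog gates is hardly better than having none. For the sigmoid the hierarchy remains strict as long as $K=o(n^{1/5})$.

There is also a version with polynomial weights. Give $X_i\le n$ and $Y\le n^2$ in unary, as bit sums, and fix $K$. The weights in (a) are then polynomial. The bound in (b) becomes $\Omega(\log n)$, since a binary digit of value $2^j$ can be replaced by $2^j$ equal bits. The bound in (c) becomes $O(2^{\log^* n}\log n)$. For $K=1$ this recovers the theorem of DasGupta and Schnitger and improves their upper bound $O(\log n\cdot\log\log n\cdot\log\log\log n)$.

The lower bound is not special to squares. Let $\gamma_1,\dots,\gamma_K$ be real analytic on $\mathbb R$ and not affine. An arbitrary net with these activations, in which gate $j$ receives its own real input $z_j$, computes

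$$u_j=z_j+c_j+\sum_{i<j}w_{ij}\gamma_i(u_i),\qquad \phi(z_1,\dots,z_K)=c_0+\sum_{j=1}^K\lambda_j\gamma_j(u_j). \tag{1}$$

Choose $c_0$ so that $\phi(0)=0$. Call gate $j$ *unused* if $\lambda_j$ and all $w_{jl}$ vanish. For vectors $x,y$ of $K+1$ nonnegative $m$-bit integers, put $z=(x-y)/2^m$ and define

$$F_{\phi,m}(x,y)=\mathcal H\big(\phi(z_1,\dots,z_K)-z_{K+1}\big). \tag{2}$$

The given net computes this Boolean function with its $K$ analog gates and one output gate.

**Theorem 1.2** *Fix a net (1) without unused gates, and fix a tame set $\Gamma$. Every mixed $\Gamma$-net of analog width at most $K-1$ computing $F_{\phi,m}$ has $\Omega(m)$ discrete gates.*

For both lower bounds we split the input between two players and define a norm on matrices. Each discrete gate increases the norm by a bounded factor, while the target function has exponential norm.

Charging a rectangle a power of its area is an idea of Chattopadhyay *et al.* (2019). We use signed decompositions and different powers for the two sides. The decompositions come from packing and chaining, as in (Dudley 1978; Matoušek 1995). The estimate for the target is of the kind used for Radon transforms (Oberlin and Stein 1982; Christ 1998). The two estimates meet at exactly the same dimension, and this is why the loss of a single analog gate can be detected.

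Section 2 contains the upper bounds. Section 3 proves the lower bounds.

## 2 Computing $SOS_{K,n}$ by $\gamma$-nets and by Threshold Nets

Following DasGupta and Schnitger, we say that $\gamma$ has the *Q-property* if it is three times continuously differentiable near a point $c$ with $\gamma''(c)\ne0$. The sigmoid has this property. The next result is their construction, applied $K$ times.

**Theorem 2.1** *If $\gamma$ has the Q-property, then a $\gamma$-net with $K$ analog gates and weights $(K2^n)^{O(1)}$ computes $SOS_{K,n}$.*

**Proof.** By Taylor's theorem, for $0\le X<2^n$ and $2^n/L$ sufficiently small,

$$\frac{2L^2}{\gamma''(c)}\Big(\gamma\big(c+\tfrac XL\big)-\gamma(c)-\gamma'(c)\tfrac XL\Big)=X^2+O(2^{3n}/L).$$

Some $L=O(K2^{3n})$ makes the error at most $1/(4K)$. Use one such gate for each $X_i$. The output gate adds the $K$ approximations and $\frac12-Y$. The sum is at least $\frac14$ on $SOS_{K,n}$ and at most $-\frac14$ elsewhere. ∎

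For Theorem 1.1(c) we multiply by modular arithmetic, an approach that goes back to Schönhage (1966). With threshold gates, conversion to and from residues has linear cost. For comparison, the size reported in (Tomar 2026) for multiplication by Boolean circuits of bounded fan-in is $n(\log n)^{1/2+o(1)}$.

**Theorem 2.2** *The product of two $n$-bit integers can be computed by $O(n2^{\log^* n})$ threshold gates with unrestricted weights.*

**Proof.** Suppose that $Z$ is an affine combination of available bits and that $0\le Z<2^r$. Then $r$ gates compute the binary digits of $\lfloor Z\rfloor$, from the top down:

$$b_i=\mathcal H\Big(Z-2^i-\sum_{j>i}2^jb_j\Big).$$

Next let $Z$ be an integer combination of $\ell$ available bits, and let $Q\ge2$. The digits of $Z\bmod Q$ cost $O(\log(\ell Q))$ gates. Indeed, reduce the coefficients modulo $Q$, so that $0\le Z<\ell Q$. Compute the digits of $\lfloor Z/Q\rfloor$, and then those of $Z-Q\lfloor Z/Q\rfloor$.

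Let $\mu(n)$ be the number of gates needed for multiplication. Take the first primes $p_1,\dots,p_r$, stopping when their product $Q$ exceeds $2^{2n}$. Chebyshev's estimates give $p_r=O(n)$ and $r=O(n/\log n)$. For large $n$, the lengths $\ell_i=\lceil\log_2p_i\rceil$ therefore satisfy

$$\ell_i\le2\log_2n,\qquad \sum_i\ell_i\le 2n+O(n/\log n).$$

Compute the residues of both factors modulo every $p_i$, using $O(r\log n)=O(n)$ gates. Multiply corresponding residues recursively. By the Chinese remainder theorem, the desired product is the residue modulo $Q$ of a fixed integer combination of the $O(n)$ resulting bits. Hence

$$\mu(n)\le O(n)+\sum_i\mu(\ell_i).$$

Let $n_0$ be a large constant, let $n_{j+1}=2^{n_j/2}$, and put $\rho_j=\max_{n\le n_j}\mu(n)/n$. The recurrence gives

$$\rho_{j+1}\le O(1)+\big(2+O(1/\log n_j)\big)\rho_j.$$

Since $\sum_j1/\log n_j$ converges, $\rho_j=O(2^j)$. Finally, $n\le n_j$ for some $j\le\log^*n+O(1)$. ∎

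Theorem 1.1(c) follows by squaring each $X_i$ and comparing the sum with $Y$ in one more gate.

## 3 A Lower Bound for Mixed Nets

Call a Boolean matrix *$(d,C_0)$-simple* if, for every $M\ge1$, its rows show at most $C_0M^d$ distinct patterns on any $M$ columns. We consider decision trees on pairs $(x,y)$. Each inner node holds a Boolean matrix $S$, its *query*, and branches on $S(x,y)$.

Throughout this section $D=K+1$ and $N=2^m$. We regard (2) as a matrix with rows and columns indexed by $\{0,\dots,N-1\}^D$.

**Theorem 3.1** *Let $\phi$ be real analytic on a neighborhood of $[-1,1]^K$, with $\phi(0)=0$. Assume that $1,\partial_1\phi,\dots,\partial_K\phi$ are linearly independent on this cube. Then every decision tree computing $F_{\phi,m}$ with $(K,C_0)$-simple queries has depth $\Omega(m)$, where the constant depends only on $\phi$ and $C_0$.*

*If $\phi(u)=\|u\|_2^2$ and $C_0=2^{O(K^4)}$, then the depth is $\Omega(m/K^5)$, uniformly in $K$.*

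We first deduce Theorems 1.1(b) and 1.2. Two known counting results are needed.

**Fact A** (Basu 2010; Johnson and Laskowski 2010). Let $E\subseteq\mathbb R^d\times\mathbb R^e$ be definable in an o-minimal expansion of the real field. There is a constant $C_0$ such that, for any $v_1,\dots,v_M\in\mathbb R^e$, the vector $(1_E(\alpha,v_i))_{i\le M}$ takes at most $C_0M^d$ values as $\alpha$ ranges over $\mathbb R^d$.

**Fact B** (Karpinski and Macintyre 1997). Consider a $\sigma$-net with real inputs and at most $d$ gates, in which at most $d$ parameters vary and the others are fixed. On any $M$ inputs it produces at most $2^{O(d^4)}M^d$ output patterns.

**Proposition 3.1** *Let $\Gamma$ be tame. Consider a mixed $\Gamma$-net with $t$ discrete gates and analog width at most $K-1$. Replace each input bit by a function of $x$ alone or of $y$ alone. The resulting matrix has a decision tree of depth $t$ with $(K,C_0)$-simple queries, where $C_0$ depends only on $K$ and $\Gamma$. For $\Gamma=\{\sigma\}$ one can take $C_0=2^{O(K^4)}$.*

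**Proof.** Visit the discrete gates in topological order, asking whether the weighted sum at each is nonnegative. Suppose that we have reached gate $v$. Given the earlier answers, each earlier threshold gate is a constant, and each earlier ReLU gate is either zero or the identity.

Make these substitutions, and let $g_1,\dots,g_l$ be the values of the analog gates feeding $v$, in topological order. Then $l\le K-1$ and

$$g_j=\gamma_j\Big(\alpha_j(x)+\beta_j(y)+\sum_{i<j}w_{ij}g_i\Big)$$

for some $\gamma_j\in\Gamma$, real functions $\alpha_j,\beta_j$ and real numbers $w_{ij}$. The required answer has the form

$$S(x,y)=\mathcal H\Big(\alpha_0(x)+\beta_0(y)+\sum_{j\le l}\lambda_jg_j\Big).$$

Use these formulas to define $S$ on all pairs, including those that do not reach the current node.

The row $x$ enters only through $(\alpha_0(x),\dots,\alpha_l(x))\in\mathbb R^{l+1}$. Apply Fact A, placing the $\beta_j(y)$ and all the weights in the second factor. Its constant is then independent of the weights, and there are only finitely many choices of $l,\gamma_1,\dots,\gamma_l$. For $\Gamma=\{\sigma\}$, apply Fact B with the $\alpha_j$ as parameters and the $\beta_j$ as inputs. ∎

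**Proof of Theorem 1.1(b).** Take $\phi(u)=\|u\|_2^2$. We embed $F_{\phi,m}$ in $SOS_{K,n}$ so that each bit depends on one player. All sums below run over $1\le i\le K$. Put

$$\bar y_i=N-y_i,\qquad \xi=DN^2-\sum x_i(2N-x_i)-Nx_D,\qquad \eta=DN^2-\sum y_i^2-Ny_D.$$

Then $0\le\xi,\eta\le DN^2$, and

$$F_{\phi,m}(x,y)=1\iff \sum(x_i-y_i)^2\ge N(x_D-y_D)\iff 2\sum x_i\bar y_i+\xi-\eta\ge0.$$

Let $R$ be the least power of two with $R\ge16DN^2$, and set

$$\begin{aligned}
X_1&=R^5+x_1R^3+2\bar y_1R^2+\xi,\\
X_i&=x_iR^3+2\bar y_iR^2\qquad(2\le i\le K),\\
Y&=R^{10}+2x_1R^8+4\bar y_1R^7+\Big(\sum x_i^2\Big)R^6+2\eta R^5.
\end{aligned}$$

Every coefficient is a digit in base $R$ and depends on $x$ alone or on $y$ alone. Expanding gives

$$\sum X_i^2-Y=2\Big(2\sum x_i\bar y_i+\xi-\eta\Big)R^5+\Big(4R^4\sum\bar y_i^2+2x_1\xi R^3+4\bar y_1\xi R^2+\xi^2\Big).$$

Each of the last four terms lies in $[0,R^5/4)$. Thus $\sum X_i^2\ge Y$ holds exactly when $F_{\phi,m}(x,y)=1$.

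The numbers fit if $2R^5\le2^n$, so we may take $m=\lfloor(n-5\log_2D-26)/10\rfloor$. If $n$ exceeds a sufficiently large multiple of $\log D$, then $m=\Omega(n)$, and Proposition 3.1 and Theorem 3.1 give the result. Otherwise the claimed bound is trivial, as the output gate is discrete. ∎

**Proof of Theorem 1.2.** By Proposition 3.1 and Theorem 3.1, it suffices to show that $1,\partial_1\phi,\dots,\partial_K\phi$ are independent. The map $z\mapsto u$ in (1) is a triangular bijection of $\mathbb R^K$, so we may regard these derivatives as functions of $u$. The chain rule gives

$$\partial_j\phi=\gamma_j'(u_j)\Big(\lambda_j+\sum_{l>j}w_{jl}\,\partial_l\phi\Big).$$

We use downward induction on $j$. Assume that $1,\partial_{j+1}\phi,\dots,\partial_K\phi$ are independent and depend only on $u_{j+1},\dots,u_K$. Since gate $j$ is not unused, the bracket is not identically zero. Since $\gamma_j'$ is not constant, $\partial_j\phi$ depends on $u_j$. It therefore lies outside the span of the preceding functions, and it depends only on $u_j,\dots,u_K$.

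By analyticity, independence on $\mathbb R^K$ implies independence on the cube. ∎

We turn to Theorem 3.1. Write $F=F_{\phi,m}$. For a set $A$ of rows or columns, $|A|$ denotes its density, that is, its cardinality divided by $N^D$. We first construct a linear functional that is large on $F$ and small on rectangles.

**Proposition 3.2** *There are constants $C\ge1$ and $0<a\le1/D$, depending only on $\phi$, with the following property. For every $N\ge C$ there is a linear functional $\Lambda$ on real matrices such that $\Lambda(F)\ge2^{-D}$ and, for all $A,B$,*

$$|\Lambda(1_{A\times B})|\le CN^{-1/2}, \tag{3}$$

$$|\Lambda(1_{A\times B})|\le C|A|^{1-a}|B|^{aD}. \tag{4}$$

*For $\phi(u)=\|u\|_2^2$ one can take $a=1/D^2$ and $C=O(K^2)$.*

**Proof.** In this proof $C$ may change from line to line. Write $z=(z',z_D)$ and $h(z)=\phi(z')-z_D$. Let $L$ be a Lipschitz constant of $h$ on $[-1,1]^D$ for the maximum norm. Put $\delta=2L/N$ and assume $\delta\le1/4$.

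The analytic function $\phi$ is not affine, so its Hessian is nonzero at points arbitrarily close to $0$. Choose a closed cube $U\subseteq[-\frac14,\frac14]^K$ of positive volume and a unit vector $w$ such that $|\phi|\le\frac14$ and $\partial_w^2\phi\ne0$ on $U$. Let $u$ be uniform in $U$, and put $P(u)=(u,\phi(u))$.

Identify a matrix $g$ with the function equal to $g(\lfloor Nx\rfloor,\lfloor Ny\rfloor)$ on $[0,1)^D\times[0,1)^D$ and equal to zero elsewhere. Sets of rows or columns become subsets of $[0,1)^D$, and density becomes volume. With $e_D$ the last unit vector, define

$$\Lambda_s(g)=\int\mathbb E_u\,g\big(x,\ x-P(u)+se_D\big)\,dx,\qquad \Lambda=\Lambda_\delta-\Lambda_{-\delta}.$$

*The value on $F$.* The pairs sampled by $\Lambda_s$ satisfy $h(x-y)=s$. Rounding $x$ and $y$ changes this value by at most $L/N=\delta/2$. Hence $\Lambda_{-\delta}(F)=0$, while $F=1$ on every pair sampled by $\Lambda_\delta$ that lies in the unit cubes. Each coordinate of $P(u)-\delta e_D$ has absolute value at most $\frac12$. Therefore $\Lambda(F)\ge2^{-D}$.

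*Proof of (3).* We have $\Lambda(1_{A\times B})=\int_A1_B*\nu$, where $\nu$ is the law of $P(u)-\delta e_D$ minus the law of $P(u)+\delta e_D$. Its Fourier transform satisfies

$$|\hat\nu(\omega)|=2|\sin(\delta\omega_D)|\cdot\big|\mathbb E_u\,e^{-i\omega\cdot P(u)}\big|.$$

Van der Corput's lemma states that $|\int_Ie^{if}|\le8(\min_I|f''|)^{-1/2}$ for a smooth real function $f$ on an interval $I$ (Stein 1993, Chapter VIII). Apply it on the chords of $U$ parallel to $w$. The second derivative of the phase is $-\omega_D\partial_w^2\phi$, so the expectation has modulus at most $C|\omega_D|^{-1/2}$.

Since $|\sin t|\le|t|^{1/2}$, we obtain $|\hat\nu|\le C\delta^{1/2}$ everywhere. Plancherel's theorem and the Cauchy–Schwarz inequality give (3).

*Proof of (4).* It suffices to bound $\Lambda_s(1_{A\times B})$ for nonempty $A,B$. Put $B'=B-se_D$ and

$$T(x)=\Pr_u[x-P(u)\in B'].$$

Then $\Lambda_s(1_{A\times B})=\int_AT$.

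Let $J(u_1,\dots,u_D)$ be the determinant with rows $(-\nabla\phi(u_i),1)$. By the independence assumption and analyticity, these rows span $\mathbb R^D$ as the points range over $U$. Thus $J$ is analytic and not identically zero on $U^D$. Near each point, some directional derivative of $J$ of finite order is nonzero. The one-variable sublevel estimate (Carbery *et al.* 1999) and compactness give a constant $b>0$ such that

$$\Pr[|J|<\lambda]\le C\lambda^b\qquad(0<\lambda\le1) \tag{5}$$

for independent uniform $u_1,\dots,u_D\in U$. Moreover,

$$T(x)^D\le\Pr[|J|<\lambda]+T_\lambda(x),$$

where $T_\lambda(x)$ is the probability that $|J|\ge\lambda$ and that $x-P(u_i)\in B'$ for all $i$.

To integrate $T_\lambda$ over $[0,1)^D$, substitute $v_i=x'-u_i$. For fixed $v_1,\dots,v_D$, the point $x$ ranges over the convex set

$$G=\{x\in[0,1)^D:\ x'-v_i\in U\text{ for all }i\}.$$

Consider the map $\Phi(x)=\big(x_D-\phi(x'-v_i)\big)_{i\le D}$ on $G$. Its Jacobian determinant is $J(x'-v_1,\dots,x'-v_D)$. The conditions $x-P(u_i)\in B'$ say that $\Phi(x)\in\prod_iB'_{v_i}$, where $B'_v=\{r:(v,r)\in B'\}$.

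The first and second derivatives of $\Phi$ are bounded, uniformly in the $v_i$. If $|J|\ge\lambda$ at $x$ and $\Phi(\tilde x)=\Phi(x)$, then Taylor's theorem gives

$$\frac\lambda C\,\|\tilde x-x\|\le\|\Phi'(x)(\tilde x-x)\|\le C\|\tilde x-x\|^2.$$

Distinct preimages with $|J|\ge\lambda$ are therefore at least $\lambda/C$ apart, and each value has at most $C\lambda^{-D}$ of them. Apply the change of variables formula, with this bound on the multiplicity, and then integrate over the $v_i$. We obtain

$$\int_{[0,1)^D}T_\lambda\le \operatorname{vol}(U)^{-D}\cdot C\lambda^{-D}\cdot\lambda^{-1}|B|^D. \tag{6}$$

Put $\rho=|B|^D/|A|$. Hölder's inequality, (5) and (6) yield

$$\int_AT\le|A|\Big(\frac1{|A|}\int_AT^D\Big)^{1/D}\le C|A|\big(\lambda^b+\lambda^{-D-1}\rho\big)^{1/D}.$$

If $\rho\le1$, choose $\lambda=\rho^{1/(b+D+1)}$. The bound becomes $C|A|\rho^a$ with $a=b/(D(b+D+1))$. If $\rho>1$, the same bound follows from $T\le1$. This proves (4).

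*The constants for $\phi(u)=\|u\|_2^2$.* Take $U=[-\frac1{4K},\frac1{4K}]^K$, $w=e_1$ and $L=2K+1$. The proof of (3) then gives the constant $O(K^{3/2})$.

Here $|J|$ is $2^K$ times the product, over $2\le i\le D$, of the distance from $u_i$ to the affine hull of its predecessors. That hull lies in a hyperplane, and a unit normal of the hyperplane has a coordinate of modulus at least $K^{-1/2}$. Each distance is therefore below $\tau$ with probability at most $4K^2\tau$. Consequently

$$\Pr[|J|<\tau^K]\le4K^3\tau\qquad(\tau>0).$$

Also, $\Phi$ is injective when $J\ne0$: the differences of its coordinates are affine in $x'$ and determine $x'$. So the multiplicity factor $C\lambda^{-D}$ in (6) can be replaced by $1$. With $\lambda=\tau^K$ we get

$$\int_AT\le|A|\big(4K^3\tau+(2K)^{KD}\tau^{-K}\rho\big)^{1/D}.$$

The choice $\tau=(2K)^K\rho^{1/D}$ makes the second term equal to $\tau$. The bound becomes $O(K)|A|\rho^{1/D^2}$, as required. ∎

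We now define the norm. With $a$ from Proposition 3.2, put

$$\theta=\frac a{4D},\qquad p=(1-a)(1-\theta),\qquad q=aD(1-\theta),$$

and let

$$\|g\|=\inf\Big\{\sum_i|c_i|\,|A_i|^p|B_i|^q:\ g=\sum_ic_i1_{A_i\times B_i}\Big\}.$$

Raise (3) to the power $\theta$ and (4) to the power $1-\theta$, and multiply. By linearity,

$$|\Lambda(g)|\le CN^{-\theta/2}\|g\|\quad\text{for every matrix }g. \tag{7}$$

Put $\kappa=K+\frac12$. Since $1-p\le a+\theta$ and $a\le1/D\le\frac12$, we have

$$q\le1,\qquad 1-p\le2a,\qquad q-\kappa(1-p)\ge\frac a4-\frac{a^2}4\ge\frac a8. \tag{8}$$

The next proposition bounds the effect of one query. It is here that the missing analog gate is used: the exponent $\kappa$ lies strictly between the exponent $K$ of the queries and the dimension $D$ of the target.

**Proposition 3.3** *Let $S$ be $(K,C_0)$-simple, and put $C_1=C_0^2(8D^2)^D$ and $C_2=50\,C_1^{2a}/a$. For every matrix $g$, the entrywise product $Sg$ satisfies $\|Sg\|\le C_2\|g\|$.*

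**Proof.** It suffices to show that $\|S1_{A\times B}\|\le C_2|A|^p|B|^q$ for nonempty $A,B$. Define the distance between two rows in $A$ as the fraction of the columns in $B$ on which they differ in $S$.

Suppose that $r\ge2$ rows have pairwise distances greater than $\varepsilon$, where $0<\varepsilon\le1$. Sample $M=\lceil2\ln r/\varepsilon\rceil$ columns from $B$, independently and uniformly. A given pair of rows agrees on the sample with probability at most $r^{-2}$, so some sample distinguishes all $r$ rows. Hence

$$r\le C_0(4\ln r/\varepsilon)^K.$$

Insert the inequality $\ln r\le2K\kappa\,r^{1/(2K\kappa)}$. This gives $r^{K/\kappa}\le C_0(8K\kappa/\varepsilon)^K$, and so

$$r\le C_1\varepsilon^{-\kappa}. \tag{9}$$

For $j\ge0$, let $V_j\subseteq A$ be a maximal set with pairwise distances greater than $2^{-j}$. Then $V_0$ consists of one row $v_0$, and $V_j$ has at most $C_12^{j\kappa}$ elements. For $j\ge1$, give each $v\in V_j$ a parent $v^-\in V_{j-1}$ at distance at most $2^{1-j}$.

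Choose $\ell$ so large that every row in $A$ has distance zero from an element of $V_\ell$. Attach the row to such an element and follow the parents back to $v_0$. For $v\in V_j$, let $A_{j,v}$ be the set of rows whose chain passes through $v$ at level $j$. For each $j$, these sets partition $A$.

Write $B_v=\{y\in B:S(v,y)=1\}$. Telescoping along the chains gives

$$S1_{A\times B}=1_{A\times B_{v_0}}+\sum_{j=1}^{\ell}\ \sum_{v\in V_j}\Big(1_{A_{j,v}\times(B_v\setminus B_{v^-})}-1_{A_{j,v}\times(B_{v^-}\setminus B_v)}\Big).$$

Each column set at level $j$ has density at most $2^{1-j}|B|$. By Hölder's inequality and (9),

$$\sum_{v\in V_j}|A_{j,v}|^p\le(C_12^{j\kappa})^{1-p}|A|^p.$$

Using (8), we conclude that

$$\frac{\|S1_{A\times B}\|}{|A|^p|B|^q}\le1+2\sum_{j\ge1}(C_12^{j\kappa})^{1-p}\,2^{(1-j)q}\le1+4C_1^{2a}\sum_{j\ge1}2^{-ja/8}\le1+\frac{48\,C_1^{2a}}a\le C_2.\qquad∎$$

**Proof of Theorem 3.1.** The matrix computed by a leaf is constant and has norm at most $1$. If a node has query $S$ and its subtrees compute $g_0$ and $g_1$, then it computes $g_0+S(g_1-g_0)$. By Proposition 3.3 and induction, a tree of depth $t$ computes a matrix of norm at most $(1+2C_2)^t$.

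If the tree computes $F$, then Proposition 3.2 and (7) give

$$2^{-D}\le C\,2^{-\theta m/2}(1+2C_2)^t,$$

that is,

$$t\ \ge\ \frac{\theta m/2-D-\log_2C}{\log_2(1+2C_2)}. \tag{10}$$

For $N<C$ the numerator is negative, so (10) holds for all $m$. This proves the first assertion.

For $\phi(u)=\|u\|_2^2$ we have $a=1/D^2$, $\theta=1/(4D^3)$ and $C=O(K^2)$. If $C_0=2^{O(K^4)}$, then the denominator in (10) is $O(K^2)$. Thus $t\ge\Omega(m/K^5)-O(1)$. Since $F$ is not constant, $t\ge1$, and the second assertion follows. ∎

**Remark 3.1 (a)** Theorem 3.1 gives a dichotomy for every non-affine $\phi$ that is analytic near the cube and has $\phi(0)=0$. Let $r\ge2$ be the dimension of the span of $1,\partial_1\phi,\dots,\partial_K\phi$.

The function $\phi(z')-z_D$ is constant along a subspace $W$ of codimension $r$. Restricted analytic functions are definable in an o-minimal structure (van den Dries 1986). By Fact A, $F_{\phi,m}$ is therefore itself $(r,C_0)$-simple for some $C_0$ independent of $m$.

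Conversely, keep $z_D$ and $r-1$ further variables whose derivatives, together with $1$, form a basis of the span. Set the other variables to zero. The remaining coordinate space is complementary to $W$, so these derivatives stay independent on it, and Theorem 3.1 applies. Thus one query of exponent $r$ suffices, whereas queries of exponent $r-1$ require depth $\Theta(m)$. The upper bound is attained by reading the bits.

**(b)** A matrix of sign rank at most $r$ is $(r-1,C_0)$-simple, with $C_0$ depending only on $r$. The matrix $F_{\phi,m}$ for $\phi(u)=\|u\|_2^2$ has sign rank at most $K+2$. So for every fixed $r\ge2$ there are matrices of sign rank at most $r+1$, on $O(m)$-bit inputs, that require $\Omega(m)$ adaptive queries of sign rank at most $r$.

**(c)** Some restriction on $\Gamma$ is necessary. An arbitrary activation can store truth tables at integer arguments, and one analog gate then computes any prescribed family of Boolean functions.

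**(d)** We have not removed the factor $2^{\log^* n}$ between parts (b) and (c) of Theorem 1.1, and we do not claim that the factor $K^5$ is optimal. The method cannot give superlinear lower bounds, since a decision tree can read its whole input. In particular, it does not separate analog from discrete nets of polynomial size.

## 4 References

AHMED M., CHEUNG T.-M., HATAMI H., and SAREEN K. 2024. Communication complexity and discrepancy of halfplanes, *in* Proc. 40th Symposium on Computational Geometry.

BASU S. 2010. Combinatorial complexity in o-minimal geometry, *Proc. London Math. Soc.*, 100, pp. 405–428.

CARBERY A., CHRIST M., and WRIGHT J. 1999. Multidimensional van der Corput and sublevel set estimates, *J. Amer. Math. Soc.*, 12, pp. 981–1015.

CHATTOPADHYAY A., LOVETT S., and VINYALS M. 2019. Equality alone does not simulate randomness, *in* Proc. 34th Computational Complexity Conference.

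CHRIST M. 1998. Convolution, curvature, and combinatorics: a case study, *Int. Math. Res. Notices*, pp. 1033–1048.

DASGUPTA B., and SCHNITGER G. 1996. Analog versus discrete neural networks, *Neural Computation*, 8, pp. 805–818.

VAN DEN DRIES L. 1986. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results, *Bull. Amer. Math. Soc.*, 15, pp. 189–193.

DUDLEY R. M. 1978. Central limit theorems for empirical measures, *Annals of Probability*, 6, pp. 899–929.

HATAMI H., HOSSEINI K., and LOVETT S. 2020. Sign rank vs discrepancy, *in* Proc. 35th Computational Complexity Conference.

JOHNSON H. R., and LASKOWSKI M. C. 2010. Compression schemes, stable definable families, and o-minimal structures, *Discrete Comput. Geom.*, 43, pp. 914–926.

KARPINSKI M., and MACINTYRE A. 1997. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks, *J. Comput. System Sci.*, 54, pp. 169–176.

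KOIRAN P. 1996. VC dimension in circuit complexity, *in* Proc. 11th IEEE Conference on Computational Complexity.

LI J., REICHMAN D., WILLIAMS R., and WU T. 2026. New gate, weight and wire complexity bounds for sigmoid neural networks, arXiv:2611.21910.

MAASS W., SCHNITGER G., and SONTAG E. D. 1991. On the computational power of sigmoid versus Boolean threshold circuits, *in* Proc. 32nd Symposium on Foundations of Computer Science, pp. 767–776.

MATOUŠEK J. 1995. Tight upper bounds for the discrepancy of half-spaces, *Discrete Comput. Geom.*, 13, pp. 593–601.

OBERLIN D. M., and STEIN E. M. 1982. Mapping properties of the Radon transform, *Indiana Univ. Math. J.*, 31, pp. 641–650.

ROYCHOWDHURY V. P., ORLITSKY A., and SIU K.-Y. 1994. Lower bounds on threshold and related circuits via communication complexity, *IEEE Trans. Inform. Theory*, 40, pp. 467–474.

SCHÖNHAGE A. 1966. Multiplikation großer Zahlen, *Computing*, 1, pp. 182–196.

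SPEISSEGGER P. 1999. The Pfaffian closure of an o-minimal structure, *J. Reine Angew. Math.*, 508, pp. 189–211.

STEIN E. M. 1993. *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press.

TOMAR T. S. 2026. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth, arXiv:2612.00720.

VARDI G., REICHMAN D., PITASSI T., and SHAMIR O. 2021. Size and depth separation in approximating benign functions with neural networks, arXiv:2102.00314.

WILKIE A. J. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.*, 9, pp. 1051–1094.
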